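\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\pa}{\partial}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf A Finite Dimensional Isaacs Equation for a Robust Leader with Transfers and Tests}
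\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a continuous time Stackelberg game in which several followers control the drift of a diffusion and the leader is evaluated at their worst approximate Nash equilibrium. The leader may use arbitrary terminal transfers, which do not enter her objective, and the followers' static games are assumed to have equilibria. Under a local nondegeneracy condition, which we call the existence of tests, we prove that her value solves a semilinear Isaacs equation in the original state variable. The Hamiltonian is the value of the static pessimistic bilevel problem. The followers' equilibria need not be unique, and no Wasserstein space is needed. The formula can fail without tests. The proof uses short side bets among the payoffs, scheduled so that a matrix valued martingale has a negative logarithmic growth rate. This prevents the followers from using future multiplicity to alter their present incentives. Under the same assumptions we solve the worst case principal-agent problem with risk neutral parties, when participation is required in every equilibrium.
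\end{abstract}

\noindent{\bf Keywords.} Stackelberg games, principal-agent problems, multiple Nash equilibria, Isaacs equation, backward SDEs, stabilization by noise

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A15, 91A65, 91B43, 60H10, 49L20

\section{Introduction}
\label{sect-intro}

A leader, Player $0$, commits to a policy $\pi$. Then $n\ge2$ followers choose controls $\al=(\al^1,\dots,\al^n)$, and Player $i$ receives $J_i(\pi,\al)$. Let $\cE_\e(\pi)$ be the set of $\al$ at which no follower can gain more than $\e$ by a unilateral deviation. A leader who cannot tell which equilibrium will be played has the robust value
\begin{equation}
\label{V0}
V_0:=\lim_{\e\downarrow0}V_\e,\qquad\text{where}\quad V_\e:=\sup_\pi\inf_{\al\in\cE_\e(\pi)}J_0(\pi,\al).
\end{equation}
Li-Zhang-Zhu \cite{LZZ} introduced this value for diffusion models with drift controls. Guo-Hu-Zhang \cite{GHZ} had studied $V_\e$, for fixed $\e$, in a discrete time mean field model. In \cite{LZZ} the problem is approximated by a zero sum game with open loop controls, which is time inconsistent, and an HJB equation on a Wasserstein space is derived heuristically. A rigorous solution is left open there, both for the Stackelberg game and for its principal-agent version.

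If the leader may choose the equilibrium and pay transfers, the problem is much simpler; see, e.g., Koo-Shim-Sung \cite{KSS} and Elie-Possama\"i \cite{EP}, and for one agent Sannikov \cite{San08} and Cvitani\'c-Possama\"i-Touzi \cite{CPT}. Let $b$ be the drift and $f_i$ the running payoffs. At each instant the followers play a static game with payoffs $f_i+b\cdot z_i$, where $z_i$ is the sensitivity of Player $i$'s continuation value to the state. We call $z=(z_1,\dots,z_n)$ the \emph{stakes}. An optimistic leader chooses her action $a_0$, the stakes, and a point of the set $\cN(t,x,a_0,z)$ of static equilibria. For a robust leader the natural guess is to take the worst point instead:
\begin{equation}
\label{Isaacs}
\begin{gathered}
\pa_tv+\tfrac12\Delta v+H(t,x,\nabla v)=0,\qquad v(T,\cdot)=g_0,\\
H(t,x,p):=\sup_{a_0,\,z}\ \min_{a\in\cN(t,x,a_0,z)}\big[f_0(t,x,a_0,a)+b(t,x,a_0,a)\cdot p\big].
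\end{gathered}
\end{equation}
The usual derivation of such an equation breaks down, because \emph{a contract does not determine the stakes}. If two static equilibria will be available tomorrow, the followers can let today's noise decide between them, and this changes today's stakes. The same device sustains collusion in repeated games, see, e.g., Sannikov \cite{San07}. So the whole set of continuation values matters, and the guess is false in general, even with unrestricted transfers; see Example \ref{eg-fail}.

Our main result, Theorem \ref{thm-main}, is that the guess is nevertheless correct under a local condition. We assume that the leader can pay any square integrable terminal transfers at no cost to her own objective, and that the static games have equilibria. The local condition, Assumption \ref{assum-test}, asks for finitely many \emph{tests}. A test is a choice of $(a_0,z)$ near which the static equilibrium responds regularly to the stakes, together with a statistic that one follower cannot influence. Then
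\[
V_0=v(0,0).
\]
Moreover, a nearly optimal policy can give the followers nearly any prescribed payoffs, the same in all equilibria. From this we deduce the value of the robust principal-agent problem with risk neutral parties, when participation must hold in every equilibrium (Theorem \ref{thm-PA}).

The condition says nothing about the stakes which are optimal in \eqref{Isaacs}. There the static game may have any number of equilibria. The condition holds when the followers have individual outputs, have strongly concave smooth payoffs, and interact at one unique nondegenerate interior equilibrium (Proposition \ref{prop-separate}). It also holds for an arbitrary game once the leader is given an inspection mode, which may be arbitrarily costly and reveals nothing about the original actions (Example \ref{eg-inspect}).

We now describe the proof. During a test, the leader gives Player $i$ a large bet on the statistic he cannot influence. The bet leaves the static game unchanged, but it turns any discrepancy between the actual and the intended stakes into a large payoff for Player $i$. To first order, the discrepancy $D$ between actual and intended continuation values then satisfies $D_s=\E_s[MD_{s'}]$ over a testing period $[s,s']$, where $M$ is the terminal value of a matrix martingale that the leader controls. Since $\E_s[M]=I$, the norm $\|M\|$ cannot be small in mean. But it can be arranged that
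\begin{equation}
\label{logneg}
\E_s\big[\log\|M\|\big]<0.
\end{equation}
The leader keeps a running bound on $|D|$. Ordinary play uses up this bound, and by \eqref{logneg} testing restores it. She tests only for a small fraction of the time, and the bound stays small. Hence in every equilibrium the stakes are close to the intended ones most of the time (Theorem \ref{thm-track}), and the followers are left with only the static choice that appears in \eqref{Isaacs}.

The problem of bad equilibria in contracting goes back to Mookherjee \cite{Mookherjee}. The static literature typically removes them, by message games as in Ma \cite{Ma}, or by discriminating among the agents as in Segal \cite{Segal}, Winter \cite{Winter}, and Halac-Lipnowski-Rappoport \cite{HLR}. Our side bets are in the spirit of \cite{Ma}, but they do not remove the static equilibria. Indeed, the supremum in \eqref{Isaacs} can be strictly larger than the supremum over stakes with a unique equilibrium (Example \ref{eg-multiple}). We also borrow the forward form of the contract from \cite{San08,CPT}, the description of approximate equilibria from Feinstein-Rudloff-Zhang \cite{FRZ}, and the use of selectors of static equilibria from Hamad\`ene-Lepeltier-Peng \cite{HLP} and Qiao-Zhang \cite{QZ}. Property \eqref{logneg} is a feedback version of stabilization by noise, see Arnold-Crauel-Wihstutz \cite{ACW}. We are not aware of an earlier use of it in games, nor of an earlier exact finite dimensional characterization of \eqref{V0} that allows the followers several equilibrium payoffs.

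We do not solve \eqref{V0} for a leader without transfers, or with a fixed bound on them. Nor do we treat the principal-agent problem with risk aversion, where the bets would be costly.

In Section \ref{sect-model} we set up the model and state the main theorem. Section \ref{sect-upper} proves the upper bound. Section \ref{sect-schedule} constructs the schedule of tests, and Section \ref{sect-lower} uses it to prove the lower bound. Section \ref{sect-PA} treats the principal-agent problem, and Section \ref{sect-eg} contains the examples.

\section{A continuous time Stackelberg game with transfers}
\label{sect-model}

Fix $T>0$ and a $d$-dimensional Brownian motion $B$ on $(\Omega,\cF,\PP)$, with augmented filtration $(\cF_t)$. We write $\E_t$ for the conditional expectation given $\cF_t$ under $\PP$. As in \cite{LZZ} we use the weak formulation, with state process $X\equiv B$. The action sets $A_0,\dots,A_n$ are compact metric spaces. Set $A:=A_1\times\dots\times A_n$, and write $\hat a=(a_0,a)\in A_0\times A$. Let $\cA_0$ and $\cA$ be the sets of progressively measurable processes with values in $A_0$ and $A$. For $\hat\al=(\al^0,\al)\in\cA_0\times\cA$, let $\E^{\hat\al}$ be the expectation under the measure with density
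\[
\Gamma^{\hat\al}:=\exp\Big(\int_0^Tb(t,X_t,\hat\al_t)\cdot dB_t-\frac12\int_0^T|b(t,X_t,\hat\al_t)|^2dt\Big).
\]
A \emph{policy} is a pair $\pi=(\al^0,\xi)\in\cA_0\times\mathbb L^2(\cF_T;\R^n)$, where $\xi$ is the vector of transfers. The payoffs are\footnote{A terminal payoff $g_i(X_T)$ of a follower can be absorbed into $\xi_i$. So can a utility function which is an increasing bijection of $\R$, since $\xi$ does not enter $J_0$. In Section \ref{sect-PA} the leader pays for $\xi$.}
\begin{equation}
\label{J}
\begin{aligned}
J_0(\pi,\al)&:=\E^{\hat\al}\Big[g_0(X_T)+\int_0^Tf_0(t,X_t,\hat\al_t)dt\Big],\\
J_i(\pi,\al)&:=\E^{\hat\al}\Big[\xi_i+\int_0^Tf_i(t,X_t,\hat\al_t)dt\Big],\qquad i=1,\dots,n.
\end{aligned}
\end{equation}
The values $V_\e$ and $V_0$ are defined by \eqref{V0}.

We view the stakes as a matrix $z\in\R^{n\times d}$ with rows $z_i$. Define
\[
F_i(t,x,\hat a,z_i):=f_i(t,x,\hat a)+b(t,x,\hat a)\cdot z_i,\qquad i=0,\dots,n.
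\]
For $i\ge1$, let $\ol F_i$ be the maximum of $F_i$ over $a_i\in A_i$. Set $F:=(F_1,\dots,F_n)$ and $\ol F:=(\ol F_1,\dots,\ol F_n)$. The static regret and the set of static equilibria are
\[
\varrho(t,x,\hat a,z):=\sum_{i=1}^n(\ol F_i-F_i)(t,x,\hat a,z_i),\qquad
\cN(t,x,a_0,z):=\{a\in A:\varrho(t,x,a_0,a,z)=0\}.
\]

\begin{assum}
\label{assum-0}
(i) The functions $b,f_0,\dots,f_n,g_0$ are bounded and continuous.

\noindent(ii) $\cN(t,x,a_0,z)\ne\emptyset$ for all $(t,x,a_0,z)$.
\end{assum}

Part (ii) is the usual Isaacs condition for nonzero sum games. It is automatic when the actions are mixed. By (i), $\varrho$ is continuous, and it is uniformly Lipschitz in $z$.

For $\theta\ge0$, set
\[
h_\theta(t,x,a_0,z,p):=\min\big\{F_0(t,x,a_0,a,p):\ \varrho(t,x,a_0,a,z)\le\theta\big\},
\]
so that the Hamiltonian in \eqref{Isaacs} is $H=\sup_{a_0,z}h_0$. By compactness of $A$, each $h_\theta$ is lower semicontinuous, and $h_\theta\uparrow h_0$ as $\theta\downarrow0$. The supremum of a lower semicontinuous function can be computed on any dense set. So, for a dense sequence $(a_0^k,z^k)$ in $A_0\times\R^{n\times d}$,
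\begin{equation}
\label{Hm}
H_m(t,x,p):=\max_{k\le m}h_{1/m}(t,x,a_0^k,z^k,p)\ \uparrow\ H(t,x,p),\qquad\text{as }m\to\infty.
\end{equation}
In particular $H$ is Borel. Moreover $H$ and $H_m$ are uniformly Lipschitz in $p$ and bounded by $C(1+|p|)$. Thus the scalar BSDE
\begin{equation}
\label{Y0}
Y^0_t=g_0(X_T)+\int_t^TH(s,X_s,Z^0_s)ds-\int_t^TZ^0_s\cdot dB_s
\end{equation}
is well posed. We understand \eqref{Isaacs} in the probabilistic sense: $v(t,x)$ is the initial value of \eqref{Y0} when $X$ starts from $x$ at time $t$. In particular $v(0,0)=Y^0_0$.\footnote{If $b,f_1,\dots,f_n$ do not depend on $(t,x)$, and $f_0,g_0$ are uniformly continuous, then $H$ is uniformly continuous and $v$ is the bounded viscosity solution of \eqref{Isaacs}; see, e.g., \cite{Zhang-book}. We do not use this.}

We now introduce the local condition.

\begin{defn}
\label{defn-test}
A \emph{test for Player $i\ge1$} consists of a constant $L$ and Borel functions of $(t,x)$,
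\[
a_0^\circ\in A_0,\qquad z^\circ\in\R^{n\times d},\qquad a^\circ\in A,\qquad\ell\in\R^d,\qquad c=(c_1,\dots,c_n)\in(\R^d)^n,
\]
with $z^\circ,\ell,c$ bounded, such that the following hold for every $(t,x)$. We omit the arguments $(t,x,a_0^\circ)$.

\noindent(i) The function $a\mapsto\ell\cdot b(a)$ does not depend on $a_i$.

\noindent(ii) For every $\zeta\in\R^{n\times d}$ and every $a\in\cN(z^\circ+\zeta)$,
\begin{equation}
\label{test}
|F(a,z^\circ)-F(a^\circ,z^\circ)|\le L|\zeta|,\qquad
\Big|\ell\cdot[b(a)-b(a^\circ)]-\sum_{j=1}^nc_j\cdot\zeta_j\Big|\le L|\zeta|^2.
\end{equation}
\end{defn}

By boundedness, it is enough to check \eqref{test} for $|\zeta|$ below a fixed positive number. The vector $c_j$ is the first order response of the statistic $\ell\cdot b$ to the stake of Player $j$.

\begin{assum}
\label{assum-test}
(i) For any two followers $i\ne j$, there is a test for Player $i$ with $|c_j|=1$ and $c_k=0$ for all $k\ne j$.

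\noindent(ii) For some follower $i$, there is a test for Player $i$ with $|c_i|=1$.
\end{assum}

The value $1$ is only a normalization of $\ell$. Part (i) says that each follower's stake can be read from a statistic. In (ii), a statistic outside the control of Player $i$ responds to his stake. This can only happen through the reaction of the others, so (ii) is a form of strategic interaction.

\begin{thm}
\label{thm-main}
Let Assumption \ref{assum-0} hold.

\noindent(i) For every policy $\pi$ and every $\e>0$, there is $\al\in\cE_\e(\pi)$ with $J_0(\pi,\al)\le v(0,0)$.

\noindent(ii) Let Assumption \ref{assum-test} also hold. For every $R\in\R^n$ and $\eta>0$, there are a policy $\pi$ and $\e>0$ such that all $\al\in\cE_\e(\pi)$ satisfy
\[
J_0(\pi,\al)\ge v(0,0)-\eta,\qquad|J_i(\pi,\al)-R_i|\le\eta,\quad i=1,\dots,n.
\]
Consequently, under both assumptions, $V_0=v(0,0)$.
\end{thm}

\begin{rem}
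\label{rem-main}
(i) The theorem applies to any initial data $(t,x)$. So under both assumptions the dynamic robust value is $v(t,x)$. It satisfies the dynamic programming principle on $[0,T]\times\R^d$, by the flow property of \eqref{Y0}.

\noindent(ii) The densities $\Gamma^{\hat\al}$ are bounded in $\mathbb L^2$. Hence $\cE_{\e/2}(\al^0,\xi')\subset\cE_\e(\al^0,\xi)$, and the payoffs are uniformly close, when $\xi'$ is close to $\xi$ in $\mathbb L^2$. So in Theorem \ref{thm-main} (ii) we may take $\xi$ bounded and $\cF_{T-h}$-measurable for some $h>0$, and pay it as a bounded flow on $[T-h,T]$. This is the type of model considered in \cite[Section 2]{LZZ}. Its robust value therefore increases to $v(0,0)$ as the bound on the flow tends to infinity.
\end{rem}

\section{The followers' problem and the upper bound}
\label{sect-upper}

We recall the basic estimate for multidimensional BSDEs; see, e.g., \cite{BDHPS,Zhang-book}. Let $G_t(z)$ be progressively measurable and $\Lambda$-Lipschitz in $z$. Let $(Y,Z)$ and $(Y',Z')$ be square integrable solutions on $[s,s']$ of
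\[
dY_t=-G_t(Z_t)dt+Z_tdB_t,\qquad dY'_t=-[G_t(Z'_t)+r_t]dt+Z'_tdB_t.
\]
Then
\begin{equation}
\label{stab}
\E_s\Big[\sup_{[s,s']}|Y-Y'|^2+\int_s^{s'}|Z_t-Z'_t|^2dt\Big]\le C\,\E_s\Big[|Y_{s'}-Y'_{s'}|^2+\Big(\int_s^{s'}|r_t|dt\Big)^2\Big].
\end{equation}
By Brownian scaling, $C$ depends only on an upper bound for $\Lambda^2(s'-s)$. The same estimate holds in $\mathbb L^4$, that is, with the squares of all four terms. Taking $(Y',Z')=0$ and $r=-G(0)$ gives a priori bounds.

Given $\pi$ and $\al$, let $(Y,Z)$ and $(\ol Y,\ol Z)$ solve the $\R^n$-valued BSDEs
\begin{equation}
\label{YY}
\begin{aligned}
Y_t&=\xi+\int_t^TF(s,X_s,\hat\al_s,Z_s)ds-\int_t^TZ_sdB_s,\\
\ol Y_t&=\xi+\int_t^T\ol F(s,X_s,\hat\al_s,\ol Z_s)ds-\int_t^T\ol Z_sdB_s.
\end{aligned}
\end{equation}
Then $Y^i_0=J_i(\pi,\al)$, and $\ol Y^i_0$ is the best payoff that Player $i$ can obtain against $\al^{-i}$. The following is the description of approximate equilibria in \cite{FRZ}, in the form we need.

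\begin{lem}
\label{lem-regret}
Under Assumption \ref{assum-0},
\[
\E^{\hat\al}\Big[\int_0^T\varrho(t,X_t,\hat\al_t,\ol Z_t)dt\Big]=\sum_{i=1}^n(\ol Y^i_0-Y^i_0)\le C\Big(\E\int_0^T\varrho(t,X_t,\hat\al_t,Z_t)^2dt\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
The driver of $\ol Y^i-Y^i$ is $(\ol F_i-F_i)(\ol Z^i)+b\cdot(\ol Z^i-Z^i)$, so the identity follows from the Girsanov theorem. The inequality is \eqref{stab} with $G=\ol F$ and $r=(F-\ol F)(Z)$.
\end{proof}

The Girsanov theorem applied to \eqref{Y0} gives, for every $\pi$ and $\al$,
\begin{equation}
\label{gap}
v(0,0)-J_0(\pi,\al)=\E^{\hat\al}\Big[\int_0^T\big[H(t,X_t,Z^0_t)-F_0(t,X_t,\hat\al_t,Z^0_t)\big]dt\Big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-main} (i)]
The map $\cN$ has a closed graph and nonempty compact values. By measurable selection there is a Borel map $\psi(t,x,a_0,z,p)\in\cN(t,x,a_0,z)$ which attains the minimum in $h_0(t,x,a_0,z,p)$.

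We use a backward version of Tonelli's approximation, on a uniform partition $(t_k)$ of mesh $h$. Suppose that $\al$ has been defined on $[t_{k+1},T]$. This determines $Y_{t_{k+1}}$ by \eqref{YY}. Define $\tilde Z$ and $\al$ on $[t_k,t_{k+1})$ by
\[
Y_{t_{k+1}}=\E_{t_k}[Y_{t_{k+1}}]+\int_{t_k}^{t_{k+1}}\tilde Z_tdB_t,\qquad\al_t:=\psi(t,X_t,\al^0_t,\tilde Z_t,Z^0_t).
\]
The resulting $\al$ belongs to $\cA$, and $J_0(\pi,\al)\le v(0,0)$ by \eqref{gap}.

Let $I_k:=\int_{t_k}^{t_{k+1}}F(t,X_t,\hat\al_t,Z_t)dt$. Then $\int_{t_k}^{t_{k+1}}(Z_t-\tilde Z_t)dB_t=I_k-\E_{t_k}[I_k]$, and so
\[
\E\int_0^T|Z_t-\tilde Z_t|^2dt\le\sum_k\E|I_k|^2\le Ch\,\E\int_0^T(1+|Z_t|^2)dt\le Ch(1+\E|\xi|^2).
\]
Since $\varrho(t,X_t,\hat\al_t,\tilde Z_t)=0$ and $\varrho$ is Lipschitz in $z$, Lemma \ref{lem-regret} shows that $\al\in\cE_\e(\pi)$ for $h$ small.
\end{proof}

\section{A contracting schedule of tests}
\label{sect-schedule}

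In this section and the next, we fix the finitely many tests of Assumption \ref{assum-test}. A \emph{schedule of size $K$} on $[s,s+\delta]$ is a progressively measurable choice, at each time $t$, of one of these tests and of a bet size $\kappa_t\in\{0,K\}$. We write $i_t$ for the follower being tested, and $c_{t,j}$ for the vector $c_j$ of the current test at $(t,X_t)$. To a schedule we attach the $n\times n$ matrix process
\begin{equation}
\label{M}
dM_t=\kappa_t\,M_te_{i_t}\sum_{j=1}^n(c_{t,j}\cdot dB_t)\,e_j^\top,\qquad M_s=I,
\end{equation}
where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Let $\|\cdot\|$ denote the operator norm.

\begin{lem}
\label{lem-schedule}
Under Assumption \ref{assum-test}, there are constants $S\ge1$, $\gamma>0$ and $C_M$, depending only on $n$ and the bound on $c$, with the following property. Every interval $[s,s+\delta]\subset[0,T]$ carries a schedule of size $K:=\sqrt{S/\delta}$ such that
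\begin{equation}
\label{Mest}
\sup_{s\le t\le s+\delta}\|M_t\|\le C_M,\qquad\|M_{s+\delta}\|\ge\frac12,\qquad\E_s\big[\log\|M_{s+\delta}\|\big]\le-2\gamma.
\end{equation}
\end{lem}

\begin{proof}
We measure time in units of $K^{-2}$, so that the interval is $S$ units long. We first reduce the determinant on average, and then turn $M$ into a multiple of the identity.

\medskip
{\bf Step 1.} We may assume that $i=1$ in Assumption \ref{assum-test} (ii). Run this test with $\kappa_t=K$. Only the first row of $M$ moves. With $\lambda_t:=M^{11}_t=\det M_t$, we have
\[
dM^{1j}_t=K\lambda_t\,c_{t,j}\cdot dB_t,\qquad j=1,\dots,n.
\]
Stop at the time $\sigma$ when the first row is at distance $1/2$ from $e_1^\top$, or after one unit if that comes first. Then $\lambda\in[1/2,3/2]$ on $[s,\sigma]$. Let $u:=K^2\E_s[\sigma-s]$. Since $|c_{t,1}|=1$, It\^o's formula gives $\E_s[\log\lambda_\sigma]=-u/2$.

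Set $C_0:=\frac94\sup\sum_j|c_j|^2$. By the It\^o isometry, the conditional probability of reaching distance $1/2$ is at most $4C_0u$. Otherwise a full unit elapses, which has conditional probability at most $u$. Hence $1\le(1+4C_0)u$, and
\begin{equation}
\label{det}
\E_s[\log\lambda_\sigma]\le-\gamma_0,\qquad\text{where}\quad\gamma_0:=\frac1{2(1+4C_0)}.
\end{equation}

{\bf Step 2.} For $i\ne j$, let $E_{ij}(y):=I+ye_ie_j^\top$ be the elementary shear, and set $\vartheta:=\lambda_\sigma^{1/n}$. Multiplying $M_\sigma$ on the right by $E_{1j}(-M^{1j}_\sigma/\lambda_\sigma)$, for $j=2,\dots,n$, gives ${\rm diag}(\lambda_\sigma,1,\dots,1)$. Next, by Whitehead's identity, the product
\[
E_{j1}(\vartheta-1)\,E_{1j}(1)\,E_{j1}(\vartheta^{-1}-1)\,E_{1j}(-\vartheta)
\]
is diagonal, with entry $\vartheta^{-1}$ in position $1$, entry $\vartheta$ in position $j$, and $1$ elsewhere. We multiply by it for $j=2,\dots,n$. Thus $M_\sigma$ is transformed into $\vartheta I$ by $q:=5(n-1)$ successive right multiplications by shears. Their parameters are $\cF_\sigma$-measurable and lie in $[-2,2]$.

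\medskip
{\bf Step 3.} Suppose that, from a stopping time $\tau$ on, we run the test for the pair $(i,j)$ in Assumption \ref{assum-test} (i), with $\kappa_t=K$. Column $i$ of $M$ does not move, and so
\[
M_t=M_\tau E_{ij}(W_t),\qquad W_t:=K\int_\tau^tc_{r,j}\cdot dB_r.
\]
By L\'evy's theorem, $W$ is a standard Brownian motion in our time units. Fix $\Lambda>2$ and set $S:=1+\Lambda^2$. To perform a shear with parameter $y\in[-2,2]$, we run the test until $W=y$ or $|W|=\Lambda$. The second outcome has conditional probability at most $2/\Lambda$, and the expected duration is at most $2\Lambda$ units.

We perform the $q$ shears of Step 2 in turn. We declare failure if $|W|$ reaches $\Lambda$ in one of them, or if they are not finished by time $s+\delta$. After success or failure we keep the current test and set $\kappa_t=0$. By Markov's inequality, the conditional probability of failure is at most
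\[
\frac{2q}\Lambda+\frac{2q\Lambda}{S-1}=\frac{4q}\Lambda.
\]
At all times $\|M_t\|\le C_M:=\frac32(1+\Lambda)^q$. Shears preserve the determinant, so $\|M_{s+\delta}\|\ge\vartheta\ge1/2$. On success, $\|M_{s+\delta}\|=\vartheta$. By \eqref{det},
\[
\E_s\big[\log\|M_{s+\delta}\|\big]\le-\frac{\gamma_0}n+\frac{4q}\Lambda\log(2C_M).
\]
The last term tends to $0$ as $\Lambda\to\infty$. So \eqref{Mest} holds for $\Lambda$ large, with $\gamma:=\gamma_0/(4n)$.
\end{proof}

\section{The lower bound}
\label{sect-lower}

The next result says that the leader can dictate the static game which the followers face, simultaneously in all of their equilibria.

\begin{thm}
\label{thm-track}
Let Assumptions \ref{assum-0} and \ref{assum-test} hold. Fix $\beta^0\in\cA_0$, a bounded progressively measurable $\R^{n\times d}$-valued process $\beta$, $R\in\R^n$, and $\eta>0$. Then there are a policy $\pi=(\al^0,\xi)$ and $\e>0$ such that every $\al\in\cE_\e(\pi)$ satisfies
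\begin{equation}
\label{track}
\max_{1\le i\le n}|J_i(\pi,\al)-R_i|\le\eta,\qquad
(dt\times d\PP)\big(\al^0_t\ne\beta^0_t\ \text{ or }\ \varrho(t,X_t,\beta^0_t,\al_t,\beta_t)>\eta\big)\le\eta.
\end{equation}
\end{thm}

\begin{proof}
Let $C_\beta\ge1$ be a bound for $|F(t,x,\hat a,\beta_t)|$. The construction has two parameters: a large number $N\ge2C_\beta$, and a small $\delta\le1$ such that $T/\delta$ is an integer. We will choose first $N$, then $\delta$, and then $\e$. Constants $C$ do not depend on $N,\delta,\e$ or $\al$. We omit the arguments $(t,X_t,\al^0_t)$ of the coefficients.

\medskip
{\bf Step 1: the policy.} Let $t_k:=k\delta$ and $K:=\sqrt{S/\delta}\ge1$. On each slot $[t_k,t_{k+1}]$ take the schedule of Lemma \ref{lem-schedule}, and call its matrix process $M^k$. Define $\cF_{t_k}$-measurable variables $w_k$ by $w_0:=N\delta$ and
\begin{equation}
\label{w}
w_{k+1}:=\begin{cases}w_k-C_\beta\delta,&\text{if }w_k\ge N\delta\quad\text{(a \emph{working} slot)},\\[2pt]
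e^{-\gamma}w_k\big/\|M^k_{t_{k+1}}\|,&\text{if }w_k<N\delta\quad\text{(a \emph{testing} slot)}.\end{cases}
\end{equation}
By \eqref{Mest}, $0<w_k\le2N\delta$ and $w_{k+1}\le2w_k$, and each $\log w_k$ is bounded. Let $\cW\subset[0,T]\times\Omega$ be the union of the working slots. On a working slot, set
\[
\al^0_t:=\beta^0_t,\qquad Z^*_t:=\beta_t,\qquad\mu_t:=0.
\]
On a testing slot, use the data of the current test at $(t,X_t)$, and set
\[
\al^0_t:=a_0^\circ,\qquad Z^*_t:=z^\circ+\kappa_te_{i_t}\ell^\top,\qquad\mu_t:=F(a^\circ,Z^*_t).
\]
Finally define
\[
Y^*_t:=R-\int_0^t\mu_sds+\int_0^tZ^*_sdB_s,\qquad\xi:=Y^*_T.
\]
Since $\mu$ and $Z^*$ are bounded, $\xi$ has moments of all orders.

\medskip
{\bf Step 2: the time spent testing.} On a working slot, $\log(w_{k+1}/w_k)\ge\log(1-C_\beta/N)\ge-2C_\beta/N$. On a testing slot, $\E_{t_k}[\log(w_{k+1}/w_k)]\ge\gamma$ by \eqref{Mest}. The sum of these logarithms over all slots is at most $\log2$. Taking expectations and multiplying by $\delta$, we obtain
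\begin{equation}
\label{time}
(dt\times d\PP)(\cW^c)\le\frac1\gamma\Big(\delta\log2+\frac{2C_\beta T}N\Big).
\end{equation}

{\bf Step 3: the equation for the discrepancy.} Fix $N$ and $\delta$, and let $\al\in\cE_\e(\pi)$. We write $o(1)$ for quantities that tend to $0$ as $\e\to0$, uniformly in such $\al$. Recall \eqref{YY} and set
\[
D:=\ol Y-Y^*,\qquad\zeta:=\ol Z-Z^*,\qquad\rho_t:=\varrho(\al_t,\ol Z_t).
\]
Then
\begin{equation}
\label{D}
dD_t=-\big[\ol F(\al_t,\ol Z_t)-\mu_t\big]dt+\zeta_tdB_t,\qquad D_T=0.
\end{equation}
Let $Q:=\int_0^T\rho_tdt$. Lemma \ref{lem-regret} gives $\E^{\hat\al}[Q]\le n\e$. Since $\E[1/\Gamma^{\hat\al}]\le C$, the Cauchy-Schwarz inequality gives $\E[Q^{1/2}]\le C\sqrt\e$. Moreover $\rho\le C(1+|\ol Z|)$, so $\E[Q^4]\le C(1+\E|\xi|^4)$ by the $\mathbb L^4$ version of \eqref{stab}. By interpolation,
\begin{equation}
\label{Q}
\E[Q^2]=o(1).
\end{equation}

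We need \eqref{test} for approximate static equilibria. Let $\chi(y):=|y|\wedge|y|^2$ for $y\in\R^{n\times d}$; this function is Lipschitz. For each test, define the excess
\[
\phi(t,x,y,a):=\Big(|F(a,z^\circ)-F(a^\circ,z^\circ)|-L|y|\Big)^++\Big(\Big|\ell\cdot[b(a)-b(a^\circ)]-\sum_jc_j\cdot y_j\Big|-L\chi(y)\Big)^+.
\]
After enlarging $L$, we may assume that $\phi=0$ for $|y|\ge1$. Then $\phi$ is bounded, it is continuous in $(y,a)$, and it vanishes when $\varrho(a,z^\circ+y)=0$. Let $\phi_\theta(t,x)$ be the supremum of $\phi$ over the finitely many tests and over all $(y,a)$ with $\varrho(a,z^\circ+y)<\theta$. This supremum can be computed on a countable set, so $\phi_\theta$ is Borel. By compactness, $\phi_\theta\downarrow0$ pointwise as $\theta\downarrow0$.

By Definition \ref{defn-test} (i), the bet does not change any regret. So on a testing slot $\rho_t=\varrho(\al_t,z^\circ+\zeta_t)$. Set $\phi_t:=\phi(t,X_t,\zeta_t,\al_t)$ on testing slots, and $\phi_t:=0$ otherwise. For every $\theta>0$,
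\[
\phi_t\le\phi_\theta(t,X_t)+C\1_{\{\rho_t\ge\theta\}}.
\]
Letting $\e\to0$ and then $\theta\to0$, we see from \eqref{Q} that $\E\int_0^T\phi_t^2dt=o(1)$.

On a testing slot, the driver in \eqref{D} equals
\[
(\ol F-F)(\al_t,\ol Z_t)+\zeta_tb(\al_t)+\big[F(\al_t,z^\circ)-F(a^\circ,z^\circ)\big]+\kappa_te_{i_t}\,\ell\cdot[b(\al_t)-b(a^\circ)].
\]
On a working slot it equals $(\ol F-F)(\al_t,\ol Z_t)+\zeta_tb(\al_t)+F(\al_t,\beta_t)$. Hence in both cases it can be written as $G_t(\zeta_t)+r_t$, where $|r_t|\le\rho_t+(1+K)\phi_t$ and
\begin{equation}
\label{G}
G_t(y):=\begin{cases}F(\al_t,\beta_t)+y\,b(\al_t),&\text{on working slots},\\[2pt]
\kappa_te_{i_t}\sum_jc_{t,j}\cdot y_j+\Theta_t|y|+\kappa_t\Theta'_t\,\chi(y),&\text{on testing slots}.\end{cases}
\end{equation}
Here $\Theta,\Theta'$ are progressively measurable $\R^n$-valued processes. They depend on $\al$, but $|\Theta|,|\Theta'|\le C$. Thus $G_t$ is $CK$-Lipschitz. Let $(\hat D,\hat\zeta)$ solve
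\[
d\hat D_t=-G_t(\hat\zeta_t)dt+\hat\zeta_tdB_t,\qquad\hat D_T=0.
\]
Since $K$ is fixed, \eqref{stab} on $[0,T]$ yields
\begin{equation}
\label{DD}
|D_0-\hat D_0|^2+\E\int_0^T|\zeta_t-\hat\zeta_t|^2dt=o(1).
\end{equation}

{\bf Step 4: the bound on the discrepancy.} We claim that, if $N\sqrt\delta$ is below a constant which does not depend on $\al$, then
\begin{equation}
\label{claim}
|\hat D_{t_k}|\le w_k\quad\text{a.s., for all }k.
\end{equation}
This is clear when $t_k=T$. Assume that it holds for $k+1$. The type of slot $k$ is $\cF_{t_k}$-measurable, so we may treat the two types separately.

On a working slot, the Girsanov theorem gives
\[
\hat D_{t_k}=\E^{\hat\al}\Big[\hat D_{t_{k+1}}+\int_{t_k}^{t_{k+1}}F(\al_t,\beta_t)dt\ \Big|\ \cF_{t_k}\Big].
\]
So $|\hat D_{t_k}|\le w_{k+1}+C_\beta\delta=w_k$. Moreover, by \eqref{stab},
\begin{equation}
\label{work}
\E_{t_k}\int_{t_k}^{t_{k+1}}|\hat\zeta_t|^2dt\le C(w_{k+1}^2+C_\beta^2\delta^2)\le CN^2\delta^2.
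\end{equation}

On a testing slot, $G_t(0)=0$ and $|\hat D_{t_{k+1}}|\le2w_k$. Since $K^2\delta=S$, the constant in \eqref{stab} on this slot does not depend on $\delta$. Therefore
\begin{equation}
\label{apriori}
\E_{t_k}\int_{t_k}^{t_{k+1}}|\hat\zeta_t|^2dt\le Cw_k^2.
\end{equation}
By \eqref{M}, the covariation term in the product rule for $M^k\hat D$ is
\[
\kappa_tM^k_te_{i_t}\sum_jc_{t,j}\cdot\hat\zeta_{t,j}\,dt.
\]
It cancels the contribution of the first term of $G$ in \eqref{G}. As $M^k$ and its integrand are bounded, the stochastic integrals are martingales, and
\[
\hat D_{t_k}=\E_{t_k}\Big[M^k_{t_{k+1}}\hat D_{t_{k+1}}+\int_{t_k}^{t_{k+1}}M^k_t\big(\Theta_t|\hat\zeta_t|+\kappa_t\Theta'_t\,\chi(\hat\zeta_t)\big)dt\Big].
\]
By the induction hypothesis and \eqref{w}, $|M^k_{t_{k+1}}\hat D_{t_{k+1}}|\le e^{-\gamma}w_k$. We bound the integral by using \eqref{Mest}, \eqref{apriori} and $\chi(y)\le|y|^2$. Since $Kw_k\le N\sqrt{S\delta}$, we get
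\[
|\hat D_{t_k}|\le e^{-\gamma}w_k+C\big(\sqrt\delta\,w_k+Kw_k^2\big)\le\big(e^{-\gamma}+CN\sqrt\delta\big)w_k.
\]
The right side is at most $w_k$ when $CN\sqrt\delta\le1-e^{-\gamma}$. This proves \eqref{claim}.

\medskip
{\bf Step 5: conclusion.} We have $D_0=\ol Y_0-R$ and $0\le\ol Y^i_0-J_i(\pi,\al)\le\e$. By \eqref{DD} and \eqref{claim},
\[
|J_i(\pi,\al)-R_i|\le N\delta+o(1).
\]
Summing \eqref{work} over the slots and using \eqref{DD}, we find $\E\int_0^T\1_\cW|\zeta_t|^2dt\le CN^2\delta+o(1)$. On $\cW$ we have $\al^0_t=\beta^0_t$ and $\varrho(\al_t,\beta_t)\le\rho_t+C|\zeta_t|$. So, by \eqref{Q},
\[
(dt\times d\PP)\big(\cW\cap\{\varrho(\al_t,\beta_t)>\eta\}\big)\le\frac{CN\sqrt\delta}\eta+o(1).
\]
Together with \eqref{time}, this gives \eqref{track} if we take $N$ large, then $\delta$ small, and then $\e$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main} (ii)]
By \eqref{Hm} and dominated convergence,
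\[
\Delta_m^2:=\E\int_0^T|H-H_m|^2(t,X_t,Z^0_t)dt\to0,\qquad\text{as }m\to\infty.
\]
Given $m$, let $(\beta^0_t,\beta_t)$ be the first pair $(a_0^k,z^k)$, $k\le m$, which attains the maximum in $H_m(t,X_t,Z^0_t)$. These processes are progressively measurable and take finitely many values. Apply Theorem \ref{thm-track} with $\eta$ replaced by $\eta\wedge\frac1m$, and let $\al\in\cE_\e(\pi)$. The estimate on the followers' payoffs is part of \eqref{track}.

Let $\cB$ be the exceptional set in \eqref{track}, whose measure is at most $1/m$. Outside $\cB$ we have $\al^0_t=\beta^0_t$ and $\varrho(t,X_t,\beta^0_t,\al_t,\beta_t)\le1/m$, and thus
\[
F_0(t,X_t,\hat\al_t,Z^0_t)\ge H_m(t,X_t,Z^0_t).
\]
On $\cB$, the integrand in \eqref{gap} is at most $C(1+|Z^0_t|)$. Since $\Gamma^{\hat\al}$ is bounded in $\mathbb L^2$,
\[
v(0,0)-J_0(\pi,\al)\le C\Delta_m+C\Big(\E\int_0^T\1_\cB\,(1+|Z^0_t|^2)dt\Big)^{1/2}.
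\]
The square integrable process $Z^0$ and the constant $C$ do not depend on $m$ or $\al$. So the right side is at most $\eta$ for $m$ large.

Finally, $V_\e$ increases as $\e\downarrow0$. Part (ii) gives $V_0\ge v(0,0)$, and part (i) gives $V_0\le v(0,0)$.
\end{proof}

\section{A continuous time principal-agent problem}
\label{sect-PA}

We now let the leader pay for the transfers. The agents' payoffs are still given by \eqref{J}, and the principal's payoff is
\[
J^P(\pi,\al):=\E^{\hat\al}\Big[g_0(X_T)-\sum_{i=1}^n\xi_i+\int_0^Tf_0(t,X_t,\hat\al_t)dt\Big].
\]
Given reservation values $R\in\R^n$, let $\Pi_\e(R)$ be the set of policies $\pi$ such that $J_i(\pi,\al)\ge R_i$ for all $i\ge1$ and all $\al\in\cE_\e(\pi)$. Such a contract is accepted whichever equilibrium the agents expect. Define
\[
V_0(R):=\lim_{\e\downarrow0}\ \sup_{\pi\in\Pi_\e(R)}\ \inf_{\al\in\cE_\e(\pi)}J^P(\pi,\al).
\]
The limit exists by monotonicity. Let $\hat v$ be the solution of \eqref{Isaacs} with $f_0$ replaced by the total running payoff $f_0+f_1+\dots+f_n$.

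\begin{thm}
\label{thm-PA}
Under Assumptions \ref{assum-0} and \ref{assum-test},
\[
V_0(R)=\hat v(0,0)-\sum_{i=1}^nR_i.
\]
\end{thm}

\begin{proof}
The total surplus $\hat J_0:=J^P+\sum_{i\ge1}J_i$ has the form of $J_0$ in \eqref{J}, with $f_0$ replaced by the total running payoff. So Theorem \ref{thm-main} applies to it.

If $\pi\in\Pi_\e(R)$, part (i) provides $\al\in\cE_\e(\pi)$ with $\hat J_0(\pi,\al)\le\hat v(0,0)$. Hence $J^P(\pi,\al)\le\hat v(0,0)-\sum_iR_i$.

Conversely, apply part (ii) with targets $R_i+\eta$. All $\al\in\cE_\e(\pi)$ then satisfy $R_i\le J_i(\pi,\al)\le R_i+2\eta$. So $\pi\in\Pi_\e(R)$ and $J^P(\pi,\al)\ge\hat v(0,0)-\sum_iR_i-(2n+1)\eta$.
\end{proof}

\begin{rem}
In \cite[Section 4]{LZZ} the constraint enters differently: the equilibria which violate it are discarded, and the infimum is taken over the remaining ones. For contracts in $\Pi_\e(R)$ nothing is discarded. So, with linear utilities, Theorem \ref{thm-PA} is a lower bound for the value defined there. We do not claim equality, since under that convention the constraint itself can remove equilibria which are bad for the principal.
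\end{rem}

\section{Some examples}
\label{sect-eg}

We first verify Assumption \ref{assum-test} for followers with individual outputs. There may be any number of joint outputs as well. We write $\pa_i$ for $\pa/\pa a_i$.

\begin{prop}
\label{prop-separate}
Let $A_1,\dots,A_n$ be compact intervals with nonempty interior, and let $d\ge n$. Suppose that, for one value of $a_0$, the functions $b,f_1,\dots,f_n$ do not depend on $(t,x)$, are $C^3$ in $a$, and satisfy
\[
b_i(a)=a_i,\qquad\pa_i^2f_i(a)<0,\qquad i=1,\dots,n,\quad a\in A.
\]
For $\theta\in\R^n$, let $z(\theta)$ be the stakes with entries $z_{ii}=\theta_i$ and all other entries $0$.

\noindent(i) Assumption \ref{assum-test} (i) holds.

\noindent(ii) Suppose that, for some $\theta$, the static game at $z(\theta)$ has a unique equilibrium $a^\circ$, that $a^\circ$ is interior, and that the matrix $\Phi:=(\pa_j\pa_if_i(a^\circ))_{i,j}$ is invertible and not diagonal. Then Assumption \ref{assum-test} (ii) holds.
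\end{prop}

\begin{proof}
We begin with (ii). Take $z^\circ=z(\theta)$. By compactness, for small $\zeta$ every $a\in\cN(z^\circ+\zeta)$ is close to $a^\circ$. It therefore solves
\begin{equation}
\label{FOC}
\pa_kf_k(a)+\theta_k+\zeta_k\cdot\pa_kb(a)=0,\qquad k=1,\dots,n.
\end{equation}
By the implicit function theorem,
\[
a_j-a^\circ_j=-\sum_k(\Phi^{-1})_{jk}\,\pa_kb(a^\circ)\cdot\zeta_k+O(|\zeta|^2).
\]
Choose $i\ne j$ with $(\Phi^{-1})_{ji}\ne0$, and let $\ell$ be the $j$-th coordinate vector of $\R^d$. Then $\ell\cdot b(a)=a_j$ does not depend on $a_i$. So we have a test for Player $i$, with $c_k=-(\Phi^{-1})_{jk}\pa_kb(a^\circ)$. The $i$-th coordinate of $\pa_ib$ is $1$, so $c_i\ne0$, and it remains to rescale $\ell$.

For (i), fix $j$. For $k\ne j$, take $\theta_k$ so negative that $F_k$ is strictly decreasing in $a_k$ for all stakes near $z(\theta)$. These followers then play their left endpoints. Choose $\theta_j$ so that the midpoint of $A_j$ is the best response to these endpoints; it is unique by strict concavity. Apply the argument above to the single equation \eqref{FOC} with $k=j$. With the same $\ell$, we get a test for every Player $i\ne j$, in which $c_j=-\pa_jb/\pa_j^2f_j\ne0$ and $c_k=0$ for $k\ne j$.
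\end{proof}

The next example shows that any technology is covered once the leader can interrupt it for inspections.

\begin{eg}
\label{eg-inspect}
Take any game satisfying Assumption \ref{assum-0}, with Hamiltonian $H$ and solution $v$. Add a state component $X'\in\R^n$, give Player $i\ge1$ a second action $a'_i\in[-1,1]$, and add an isolated point $*$ to $A_0$. When $a_0\ne*$, the data are unchanged and $X'$ has no drift. When $a_0=*$, the original state has no drift, $X'$ has drift $a'$, and
\[
f_0=-C_*,\qquad f_i=-\frac12|a'_i|^2+\frac1{2n}\,a'_i\sum_{j\ne i}a'_j,\quad i\ge1,
\]
for a constant $C_*$. Under $*$ the original actions are irrelevant, and the best response map for $a'$ is a contraction. So Assumption \ref{assum-0} still holds, and Proposition \ref{prop-separate} applies to $a'$ with $\theta=0$.

By Theorem \ref{thm-main}, the robust value of the enlarged game is given by \eqref{Isaacs} with $H$ replaced by $H\vee(-C_*)$. By \eqref{stab}, it converges to $v(0,0)$ as $C_*\to\infty$. Note that the drift of $X'$ never depends on the original actions.
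\end{eg}

Without tests, the formula $V_0=v(0,0)$ can fail.

\begin{eg}
\label{eg-fail}
Let $d=1$ and $n=2$, let $A_0$ be a single point, and let $A_1=A_2=[-1,1]$. Set
\[
b=a_2,\qquad f_1=0,\qquad f_2=a_1-\tfrac12a_2^2,\qquad f_0=-a_2^2,\qquad g_0=0.
\]
Then $v\equiv0$ and $V_0<0$. After the inspection mode of Example \ref{eg-inspect} is added, with any cost $C_*\ge0$, the robust value is $0$.
\end{eg}

\begin{proof}
Let ${\rm pr}$ be the projection onto $[-1,1]$. The static equilibria are the pairs $(a_1,{\rm pr}(z_2))$ with $a_1$ arbitrary. So $H(t,x,0)=0$ and $v\equiv0$. The last assertion follows from Example \ref{eg-inspect}.

Fix any $\xi$. Player $1$ is indifferent among his controls, so any $\al^1$, together with a best response of Player $2$, is an exact equilibrium. The function $h(z):=\max_{|a|\le1}(az-a^2/2)$ is $1$-Lipschitz. For $\al^1\equiv0$, the value of Player $2$ solves
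\[
Y_t=\xi_2+\int_t^Th(Z_s)ds-\int_t^TZ_sdB_s,
\]
and his best response is ${\rm pr}(Z)$. With $\epsilon:=1/(1+2T)$, set
\begin{gather*}
Y'_t:=Y_t+\epsilon(T-t)\sin B_t,\qquad Z'_t:=Z_t+\epsilon(T-t)\cos B_t,\\
\al^1_t:=h(Z_t)-h(Z'_t)+\epsilon\Big(1+\frac{T-t}2\Big)\sin B_t\in[-1,1].
\end{gather*}
By It\^o's formula, $(Y',Z')$ solves the BSDE with terminal value $\xi_2$ and driver $\al^1_t+h(Z'_t)$. So $(\al^1,{\rm pr}(Z'))$ is a second equilibrium.

Since $|Z'-Z|\le1$, we have $|{\rm pr}(Z)|+|{\rm pr}(Z')|\ge|Z'-Z|$. Hence one of the two equilibria satisfies
\[
\E\int_0^T|\al^2_t|dt\ge m_0:=\frac\epsilon2\,\E\int_0^T(T-t)|\cos B_t|dt>0.
\]
As $\E[1/\Gamma^{\hat\al}]\le e^T$, the Cauchy-Schwarz inequality gives $J_0\le-m_0^2/(Te^T)$ at that equilibrium. This bound does not depend on $\xi$.
\end{proof}

Our last example has no inspection mode. It shows that robustness can have a positive price, and that the optimal stakes can have several equilibria.

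\begin{eg}
\label{eg-multiple}
Let $d=n=2$, let $A_0$ be a single point, and let $A_1=A_2=[-7,7]$. With $\varphi:=2\tanh$, set
\[
b(a)=a,\qquad f_1=-\tfrac12a_1^2+a_1\varphi(a_2),\qquad f_2=-\tfrac12a_2^2+a_2\varphi(a_1),\qquad g_0=0.
\]
The static games are concave, so they have equilibria. At $\theta=(4,4)$ all best responses lie in $[2,6]$, where $0<\varphi'<1$. So Proposition \ref{prop-separate} applies, and for every continuous $f_0=f_0(a)$,
\[
V_0=T\,\sup_z\min_{a\in\cN(z)}f_0(a).
\]
At zero stakes there are three equilibria, namely $(0,0)$ and $\pm(s^*,s^*)$, where $s^*=\varphi(s^*)>0$. Since $\varphi'(0)=2$ and $\varphi'(s^*)<1$, all three persist for small $(z_{11},z_{22})$. Conversely, an interior $a\in\cN(z)$ satisfies $z_{11}=a_1-\varphi(a_2)$ and $z_{22}=a_2-\varphi(a_1)$. So if $\cN(z)$ has a point close to $\cN(0)$, then it has points close to all three elements of $\cN(0)$.

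\noindent(i) Let $f_0(a)=-|a|^2$. Then $V_0<0$. An optimistic leader obtains $0$, by taking $\xi=0$ and selecting $\al\equiv0$.

\noindent(ii) Let $f_0(a)=-{\rm dist}(a,\cN(0))$. Then $V_0=0$. If the supremum is restricted to stakes with a unique static equilibrium, it is strictly negative.
\end{eg}

\end{document}
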